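# On the sign recovery by arbitrary estimators and by lists of models in wide Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear model $Y=X\beta+\varepsilon$, thresholded LASSO recovers the sign of a large $\beta$ exactly when this sign is identifiable with respect to the $\ell_1$ norm. We ask how far any method can go under the same criterion, in which a sign vector must be recovered whatever the relative sizes of the non-zero coefficients. The method may return a list of $Q$ sign vectors. For an $n\times p$ standard Gaussian design with $p\ge C_Qn$, where $C_Q$ is a large constant, we prove that the transition occurs at sparsity $k=Qn/(Q+1)$, within a window of order at most $\log n$. Below this window, exhaustive search recovers every $k$-sparse sign vector. Above it, no method recovers more than a vanishing fraction of them. For $Q=1$, the classical worst-case condition $n\ge 2k$ is thus necessary, up to $O(\log n)$, for recovering even one percent of the sign vectors. Wide Gaussian designs then have the lowest threshold among designs in general position, and Vandermonde designs do strictly better when $p$ is proportional to $n$.

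## 1 Introduction

We work in the linear model
$$Y=X\beta+\varepsilon,$$
where $X$ is an $n\times p$ matrix with $n<p$, $\varepsilon$ is a random vector and $\beta$ has $k$ non-zero components. The object to be estimated is the sign vector $S(\beta)\in\{-1,0,1\}^p$.

### 1.1 Sign recovery by LASSO and thresholded LASSO

For a standard Gaussian design, LASSO recovers the sign only up to $k\approx n/(2\log p)$ [15]. Tardivel and Bogdan [13] proved that thresholded LASSO recovers the sign of a sufficiently large $\beta$ if and only if $\beta$ is identifiable, that is, the unique minimizer of $\|b\|_1$ subject to $Xb=X\beta$. This condition involves only $X$ and $S(\beta)$, so it guarantees recovery whatever the relative sizes of the coefficients.

The fraction of $k$-sparse sign vectors which satisfy it is their identifiability curve $p^X_{\rm Idtf}(k)$. For Gaussian designs with $n/p\to\delta$, this curve drops at the Donoho–Tanner threshold $k/n=\rho(\delta)$. The threshold tends to $0$ as $\delta\to0$ and to $1$ as $\delta\to1$ [5].

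The necessity of identifiability concerns only estimators derived from the $\ell_1$ norm. It leaves open which sparsity is out of reach for all methods.

### 1.2 Sign recovery by arbitrary estimators and by lists

A *list estimator of size $Q$* is a rule $\widehat S$ which maps $Y$ to a set of at most $Q$ sign vectors. It may be randomized, and it may use $X$, $k$ and the law of $\varepsilon$. The case $Q=1$ contains all sign estimators. For $Q\ge2$, the list is a confidence set for the model.

We say that $\widehat S$ *recovers* $s$ if, for every $\beta$ with $S(\beta)=s$,
$$\lim_{r\to+\infty}\mathbb P\big(s\in\widehat S(rX\beta+\varepsilon)\big)=1 .$$
The sequences $r\beta$ satisfy Assumption 1 of [13].

Distinct sign vectors $s^1,\dots,s^{Q+1}$ are called *confounded* if there exist $b^1,\dots,b^{Q+1}$ with $S(b^a)=s^a$ and $Xb^1=\dots=Xb^{Q+1}$. This notion takes over the role of identifiability.

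**Proposition 1.** *Let any $n$ columns of $X$ be linearly independent, let $1\le k\le n$, and let $F$ be a family of $k$-sparse sign vectors. Some list estimator of size $Q$ recovers every member of $F$ if and only if no $Q+1$ members of $F$ are confounded.*

We define the *optimal recovery curve* $p^X_Q(k)$ as the largest fraction of the $k$-sparse sign vectors recovered by one list estimator of size $Q$. The curve $p^X_{Q+}(k)$ is defined in the same way for sign vectors in $\{0,1\}^p$. Two identifiable sign vectors are never confounded, so $p^X_{\rm Idtf}\le p^X_1\le p^X_2\le\cdots$.

Two neighbouring questions have known answers.

* If *all* $k$-sparse vectors must be recovered, the condition for a generic design is $2k\le n$ [4]. Its analogue for lists is the generalized Singleton bound of coding theory, $k\lesssim Qn/(Q+1)$ [11], which generic codes attain [2].
* If the coefficients are drawn at random, independently of $X$, recovery is possible up to $k/n=1$ [17].

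The optimal recovery curve lies between these two questions, since it concerns *most* sign vectors and *all* magnitudes. The worst-case bounds exhibit only a few confounded sign vectors, which an estimator can afford to ignore. Ignoring them can help: for $\delta$ close to $1$ we have $\rho(\delta)>Q/(Q+1)$.

In compressed sensing this criterion is called weak recovery. It has been studied for particular non-convex penalties by Wang, Xu and Tang [16] and by Stojnic [12]. For arbitrary estimators, the closest result known to us is topological. The Grünbaum–Kalai–Sarkaria inequality [1] yields $p_1^X(k)=O(k^2/p)$ for generic $X$ and $2k>n$, which is informative only when $p$ exceeds $n^2$ in order.

Theorem 1 determines the transition for every fixed $Q$ once $p/n$ exceeds a constant. Table 1 compares it with the earlier results.

| Method | Signals to be recovered | Threshold for $k/n$ | Reference |
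|---|---|---|---|
| LASSO | most signs, all magnitudes | $\approx1/(2\log p)$ | [15] |
| Thresholded LASSO | most signs, all magnitudes | $\rho(\delta)$ | [5, 13] |
| Best estimator | random magnitudes | $1$ | [17] |
| Best list of size $Q$ | all signs, all magnitudes | $Q/(Q+1)$ | [2, 4, 11] |
| Best list of size $Q$, $p\ge C_Qn$ | any fixed positive fraction of signs, all magnitudes | $Q/(Q+1)$ | Theorem 1 |

*Table 1: Thresholds for standard Gaussian designs and large signals.*

### 1.3 Idea of the proof

For a given $X$, we construct $Q+1$ random sign vectors which are each uniformly distributed, and yet are confounded with high probability. They are built in $O(\log n)$ stages of decreasing size.

At each stage, the new columns are matched so that their weighted sums nearly agree. The weights are chosen so as to cancel the error left by the previous stage. The error is therefore corrected through the magnitudes alone, and the signs remain uniform.

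A small amount of resampling ensures that all $Q+1$ sign vectors fall into any large family with appreciable probability, even if the family depends on $X$. Such a family must then contain confounded members.

### 1.4 Organization of the article

Section 2 states the main theorem and its consequences. Section 3 compares Gaussian designs with other designs. All proofs are given in the Appendix.

### 1.5 Notation and assumptions

Throughout, $n\ge2$ and $1\le k\le n$, and "$k$-sparse" means having exactly $k$ non-zero components.

* The list size $Q$ is fixed, $q:=Q+1$ and $[m]:=\{1,\dots,m\}$.
* A standard Gaussian matrix has iid $\mathcal N(0,1)$ entries.
* The Euclidean norm is $\|\cdot\|$, and $P_E$ is the orthogonal projection on a subspace $E$.
* Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $Q$ and may change from line to line.

## 2 The threshold for sign recovery is $k=Qn/(Q+1)$

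**Theorem 1.** *For every $Q\ge1$ there exist $c_Q,C_Q>0$ with the following property. Let $X$ be an $n\times p$ standard Gaussian matrix and let*
$$\ell:=(Q+1)k-Qn .$$

**Necessary condition for sign recovery:** *If $p\ge C_Qn$ and $\ell\ge C_Q\log n$, then*
$$\mathbb E\,p^X_Q(k)\le\exp\Big(-\frac{c_Q\,\ell}{\log(en/\ell)}\Big).$$

**Sufficient condition for sign recovery:** *If $\ell\le-Q(Q-1)$, then $p^X_Q(k)=1$ almost surely.*

*Both statements also hold for $p^X_{Q+}(k)$.*

The necessary condition is the new part. Its bound tends to $0$ whenever $\ell/\log n\to\infty$. The sufficient condition is a form of the known results on generic codes [2], and we include a short proof for completeness.

**Corollary 1.** *Let $X$ be standard Gaussian, let $n\to\infty$ with $p\ge C_Qn$, and let $k/n\to\xi\in(0,1)$.*

* *If $\xi<Q/(Q+1)$, then $p_Q^X(k)=1$ almost surely for large $n$.*
* *If $\xi>Q/(Q+1)$, then $\mathbb E\,p^X_Q(k)$ is exponentially small in $n$.*

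*In particular, let $p/n\to\infty$ and let $\xi/(1-\xi)$ not be an integer. The shortest list which recovers a non-vanishing fraction of the sign vectors has size $\lceil\xi/(1-\xi)\rceil$, and a list of this size recovers all of them.*

**Remark 1.** For $Q=1$, the necessary condition remains true if the estimator is allowed $n-k$ wrong signs. Indeed, the supports of two confounded sign vectors have a union of size at least $n+1$. The two vectors therefore differ in at least $2(n+1-k)$ components, and no estimate is within $n-k$ errors of both.

**Remark 2.** For $Q=1$ and $\ell\ge1$, consider the sign vectors whose support contains $\ell$ fixed indices. Two such supports have a union of size at most $n$, so no two of these vectors are confounded. Hence $p_1^X(k)\ge\binom k\ell/\binom p\ell\ge(k/(ep))^\ell$. When $p/n$ is bounded, the exponent in Theorem 1 is thus optimal up to a factor of order $\log(en/\ell)$.

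## 3 Optimal recovery curves of other designs

Every design in which any $n$ columns are independent has $p^X_1(k)=1$ for $2k\le n$. By Corollary 1, wide Gaussian designs therefore have the lowest threshold that such a design can have. A higher threshold is possible.

**Proposition 2.** *Let $X$ have columns $(1,t_i,\dots,t_i^{n-1})'$ with $t_1<\dots<t_p$. If $n/p\to\delta\in(0,1)$ and $k/n\to\xi$ with $0<\xi<2/(4-\delta)$, then $p^X_1(k)\to1$.*

Let $\delta<1/C_1$ and $1/2<\xi<2/(4-\delta)$. In this range a Vandermonde design allows almost all sign vectors to be recovered, whereas a Gaussian design allows almost none. So the conclusion of Theorem 1 cannot follow from general position alone.

## 4 Conclusion

For wide Gaussian designs, giving up most sign vectors does not raise the sparsity that can be handled. The limit is $n/2$ for a single estimate and $Qn/(Q+1)$ for a list of $Q$ models. For small $\delta$, the exact room for improvement over thresholded LASSO by any single estimate is therefore the interval from $\rho(\delta)$ to $1/2$.

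The result has three limitations.

* It uses the criterion of the identifiability curve, so the unfavourable magnitudes may depend on $X$.
* The estimator attaining the threshold is an exhaustive search, and we do not quantify the signal size that it needs.
* The constant $C_Q$ given by the proof is very large. Some lower bound on $p/n$ is needed, since $\rho(\delta)\to1$ as $\delta\to1$, but we do not determine the threshold for moderate $p/n$.

## 5 Appendix

Several ingredients are borrowed. Lemma 2 combines a soft covering argument, an idea going back to Wyner [18], with reverse hypercontractivity [9], used as in Liu, van Handel and Verdú [8]. Stages of decreasing size appear in the perceptron algorithm of Kim and Roche [6]. The space $\mathcal H$ below is a form of Sarkaria's lifting [10].

We use the following standard facts [7, 14].

* A 1-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$.
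* Two sets at distance $t$ have standard Gaussian measures with product at most $e^{-t^2/4}$.
* The singular values of an $N\times m$ standard Gaussian matrix, $N\ge m$, are within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
* The Gaussian width $w(T):=\mathbb E\sup_{z\in T}\langle g,z\rangle$ is additive under sums of sets, and $w(BT)\le\|B\|w(T)$ for a linear map $B$. If $0\in T$, then $\sup_T\|z\|\le\sqrt{2\pi}\,w(T)$.
* If $T$ lies in the unit ball and $G$ is standard Gaussian with $m$ columns, then $\mathbb E\sup_T\|G'z\|\le w(T)+\sqrt m$.

### 5.1 Three lemmas

Let $\zeta\in(0,1]$. For $f\ge0$ on a finite set, let $\|f\|_\zeta:=(\mathbb Ef^\zeta)^{1/\zeta}$ under the uniform law. Random elements $\omega^1,\dots,\omega^q$ of this set are called *$\zeta$-mixing* if
$$\mathbb E\prod_af_a(\omega^a)\ge\prod_a\|f_a\|_\zeta\qquad\text{for all }f_1,\dots,f_q\ge0 .$$
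We call the index $a\in[q]$ a *side*. Independent uniform elements are $\zeta$-mixing.

The property tensorizes. Suppose that the $\omega^a$ are drawn block after block, and that each block is $\zeta$-mixing given the earlier ones. Then the whole is $\zeta$-mixing, as one sees by integrating out the last block and iterating.

The first lemma gives the sides disjoint sets of candidate columns.

**Lemma 1.** *Let $L\ge100$, $M=qL$ and $\kappa\in(0,1]$. Draw $\omega^1,\dots,\omega^q\in[M]$ as follows. With probability $\kappa$, they are independent and uniform. Otherwise, $[M]$ is split uniformly at random into $q$ parts of size $L$, and the $\omega^a$ are drawn independently and uniformly from their respective parts. This law is $(1/R)$-mixing for some $R\le C\log(e/\kappa)$, where $C$ depends on $q$ and $L$.*

**Proof:** Choose $R\ge2$ such that $\kappa M^{-q}(1+\frac1{2M})^R\ge1$. We must show that $\mathbb E\prod_a g_a(\omega^a)^R\ge1$ for non-negative functions $g_a$ with mean $1$.

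Suppose first that $\|g_a-1\|_\infty>1/2$ for some $a$. Then $\prod_a\max g_a\ge1+\frac1{2M}$. Every outcome has probability at least $\kappa M^{-q}$, so the claim follows.

Otherwise, since $R\ge2$, it suffices to show that $\mathbb E\prod_a g_a(\omega^a)^2\ge1$. This is clear for independent draws. For the split, let $v_a:={\rm Var}(g_a)$ and let $G_a\ge1/4$ be the average of $g_a^2$ over part $a$. Then $\mathbb EG_a=1+v_a$ and ${\rm Var}(G_a)\le(5/2)^2v_a/L$. Taylor's formula gives
$$\mathbb E\log G_a\ge\log(1+v_a)-8\,{\rm Var}(G_a)\ge v_a/2-50v_a/L\ge0 .$$
By Jensen's inequality, $\mathbb E\prod_aG_a\ge1$. $\square$

The second lemma matches the weighted sums of the sides. The *$\zeta$-resampling* of $\omega\in[L]^m$ replaces each coordinate, independently with probability $\zeta$, by a fresh uniform value.

**Lemma 2.** *For $A\ge1$ and $\eta>0$ there exist $L\ge100$, $\zeta\in(0,1)$ and $c,C>0$, depending on $q,A,\eta$, with the following property. Let $d\le Am$. For $a\in[q]$, $i\in[m]$ and $e\in[L]$, let the $g^a_{i,e}$ be iid $\mathcal N(0,I_d)$. Let the $h^a_{i,e}\in[1,4]$ be iid and independent of these vectors. Put*
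$$Y^a(\omega):=\frac1m\sum_{i=1}^mh^a_{i,\omega_i}\,g^a_{i,\omega_i}.$$
*One can draw $\omega^1,\dots,\omega^q\in[L]^m$ so that:*

*i) given $(g,h)$, they are $\zeta$-mixing and each of them is uniform;*

*ii) $\max_a\|Y^a(\omega^a)-Y^1(\omega^1)\|\le\eta$ with probability at least $1-Ce^{-cm}$.*

**Proof:** Let $\tau\in(0,1/2)$ be small, $\zeta:=\tau^2$ and $L\ge\tau^{-32A-2}$. We may assume that $m\ge3/\tau^2$. Write $v^a(\omega):=m^{-1}\sum_i(h^a_{i,\omega_i})^2$ and $Z^a(\omega):=\sqrt{m/v^a(\omega)}\,Y^a(\omega)$.

Given $h$, each $Z^a(\omega)$ has the standard Gaussian law $\gamma$. The covariance between $Z^a(\omega)$ and $Z^a(\tilde\omega)$ is $\varrho I_d$ with $0\le\varrho\le\min(1,16N/m)$, where $N$ counts the coordinates on which $\omega$ and $\tilde\omega$ agree.

Let $f_a$ be the density, with respect to $\gamma$, of the uniform mixture of the laws $\mathcal N(\sqrt{1-\tau^2}Z^a(\omega),\tau^2I_d)$. A Gaussian pair with correlation $r$ has, with respect to $\gamma\otimes\gamma$, the density $(1-r^2)^{-d/2}e^{r\|y\|^2/(1+r)}$ at $(y,y)$. The $\gamma$-integral of this function is $(1-r)^{-d}$. Since $1-(1-\tau^2)\varrho\ge\tau^{2\varrho}$, averaging over independent uniform $\omega,\tilde\omega$ gives
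$$\mathbb E\int f_a^2\,d\gamma=\mathbb E\big(1-(1-\tau^2)\varrho\big)^{-d}\le\mathbb E\,\tau^{-32AN}\le(1+\tau^{-32A}/L)^m\le e^{\tau^2m}.$$
So with probability at least $1-qe^{-\tau^2m}$, we have $\int f_a^2\,d\gamma\le e^{2\tau^2m}$ for all $a$.

On this event, let $\Omega\subset[L]^m$ have density at least $e^{-\tau^2m}$. The $\tau\sqrt{2d}$-neighbourhood of $\sqrt{1-\tau^2}Z^a(\Omega)$ has mass at least $e^{-\tau^2m}/2$ under $f_a\,d\gamma$. By the Cauchy–Schwarz inequality, its $\gamma$-measure is at least $e^{-4\tau^2m}/4$. Two such neighbourhoods are at distance at most $6\tau\sqrt m$.

Hence any two sets of density at least $e^{-\tau^2m}$ contain, respectively, elements $\omega$ and $\tilde\omega$ with
$$\|Z^1(\omega)-Z^a(\tilde\omega)\|\le11\,\tau\sqrt{Am}.\tag{1}$$
A maximal matching of the pairs satisfying (1) therefore leaves a fraction less than $e^{-\tau^2m}$ unmatched. Extend it to a bijection $\varphi_a$ of $[L]^m$. Take $\varphi_1$ to be the identity, and take all $\varphi_a$ to be the identity outside the event.

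Draw $\omega$ uniformly, and let the $\omega^a$ be independent $\zeta$-resamplings of the $\varphi_a(\omega)$. Given $(g,h)$, each $\omega^a$ is uniform. Let $T$ be the resampling operator. Reverse hypercontractivity [9, Corollary 1.11] states that $\exp(\mathbb E\log Tf)\ge\|f\|_\zeta$ for every $f\ge0$ on $[L]^m$. By Jensen's inequality,
$$\mathbb E\prod_aTf_a(\varphi_a(\omega))\ge\prod_a\exp(\mathbb E\log Tf_a)\ge\prod_a\|f_a\|_\zeta$$
for arbitrary $f_1,\dots,f_q\ge0$. This proves i).

For each fixed $a$, the pair $(\varphi_a(\omega),\omega^a)$ is independent of $(g,h)$. Let $\bar v:=\mathbb Eh^2$. With probability at least $1-Ce^{-cm}$, the following hold.

* $|v^a(\varphi_a(\omega))-\bar v|\le\tau$ and $\|Z^a(\varphi_a(\omega))\|\le2\sqrt{Am}$.
* At most $2\zeta m$ coordinates are resampled.
* $\|Y^a(\omega^a)-Y^a(\varphi_a(\omega))\|\le16\tau\sqrt A$. Indeed, given $h$ and indices satisfying the previous item, this difference is a centred Gaussian vector with covariance at most $(64\zeta/m)I_d$.

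Together with (1), these bounds show that $\|Y^a(\omega^a)-Y^1(\omega^1)\|$ is at most an absolute constant times $\tau\sqrt A$. A small $\tau$ gives ii). $\square$

The third lemma controls the conditioning of the selected columns, however they are selected. Let
$$\mathcal H:=\{z=(z_1,\dots,z_q)\in(\mathbb R^n)^q: z_1+\dots+z_q=0\}.$$
Given $n\times m$ matrices $G_1,\dots,G_q$, define $W:\mathcal H\to\mathbb R^{qm}$ by $Wz:=(G_a'z_a)_{a\in[q]}$.

**Lemma 3.** *There exist $c_0,c_1>0$, depending only on $q$, with the following property. Call a subspace of $\mathcal H$ balanced if $\|z_a\|\ge c_1\|z\|$ on it for all $a$. Suppose that each column of each $G_a$ is selected among its own $L$ candidates, all candidates being iid $\mathcal N(0,I_n)$. There exists $b=b(q,L)$ such that each statement below holds with probability at least $1-Ce^{-m}$, simultaneously for all selections.*

*i) If $m=n-\lfloor2n/(2q-1)\rfloor$, then $W$ has at least $qm-b$ singular values $\ge c_0\sqrt m$, and $\ker W$ contains a balanced subspace of codimension at most $qb$.*

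*ii) If a fixed subspace $E\subset\mathcal H$ contains a balanced subspace of dimension $2qm$, then $W|_E$ has at least $qm-b$ singular values $\ge c_0\sqrt m$.*

**Proof:** We may assume that $m$ is large. We first treat a single fixed selection, with probability at least $1/2$.

In case i), the $G_a$ have singular values of order $\sqrt n$. The kernels of the $G_a'$ are distributed as the ranges of independent $n\times(n-m)$ Gaussian matrices. Side by side, all $q$ of these matrices have about $\frac{2q}{2q-1}n$ columns, and any $q-1$ of them have about $\frac{2q-2}{2q-1}n$ columns. These concatenations thus have bounded condition numbers. Consequently:

* every $y\in\mathbb R^n$ equals $\sum_a\nu_a$ for some $\nu_a\in\ker G_a'$ with $\|\nu_a\|\le C\|y\|$;
* for each $a$ and all $\nu_{a'}\in\ker G_{a'}'$, we have $\sum_{a'\ne a}\|\nu_{a'}\|\le C\|\sum_{a'\ne a}\nu_{a'}\|$.

Given $v\in\mathbb R^{qm}$, solve $G_a'y_a=v_a$ with $\|y_a\|\le C\|v_a\|/\sqrt m$, and decompose $\sum_ay_a$ as in the first item. Then $z:=(y_a-\nu_a)_a$ lies in $\mathcal H$, $Wz=v$ and $\|z\|\le C\|v\|/\sqrt m$. So all $qm$ singular values of $W$ are at least $c\sqrt m$.

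Next, each component $z_{a'}$ of $z\in\mathcal H$ is within $C\|Wz\|/\sqrt m$ of $\ker G_{a'}'$. The second item gives $\|z\|\le C(\|z_a\|+\|Wz\|/\sqrt m)$. So the map $B_a:z\mapsto(Wz,\sqrt m\,z_a)$ is injective, with all singular values at least $c\sqrt m$.

In case ii), fix $a$. Within the balanced subspace, the vectors with $G_{a'}'z_{a'}=0$ for all $a'\ne a$ form a space of dimension at least $3m$. Their $a$-th components form a space of the same dimension, independent of $G_a$. On this last space, $G_a'$ has a right inverse of norm at most $2/\sqrt m$. Summing over $a$ gives a right inverse of $W|_E$ of norm at most $2\sqrt q/(c_1\sqrt m)$.

We now pass to all selections. Let $B$ be one of $W$, $B_a$, $W|_E$. Its singular values $\sigma_i$ all exceed $2c\sqrt m$ with probability at least $1/2$, for some $c$ independent of $L$. The function $(\sum_i(2c\sqrt m-\sigma_i)_+^2)^{1/2}$ is 1-Lipschitz in the Gaussian entries and has median $0$. Hence more than $b$ singular values are below $c\sqrt m$ with probability at most $e^{-bc^2m/2}$. For large $b$, a union bound over the $L^{qm}$ selections applies.

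Finally, for each $a$ we have $\|B_az\|\ge c\sqrt m\|z\|$ on a subspace of codimension at most $b$. The intersection of these $q$ subspaces with $\ker W$ is balanced, with $c_1:=c$. $\square$

### 5.2 Construction of confounded sign vectors

**Proposition 3.** *There exist $L\ge100$, $\zeta\in(0,1)$ and $c,C>0$, depending only on $q$, with the following property. Suppose that $\ell:=qk-(q-1)n$ satisfies $C\log n\le\ell\le n$. Let $x^a_{i,e}$, for $a\in[q]$, $i\in[k]$ and $e\in[L]$, be iid $\mathcal N(0,I_n)$. One can draw $\omega^1,\dots,\omega^q\in[L]^k$ so that:*

*i) given all the vectors $x^a_{i,e}$, they are $\zeta$-mixing;*

*ii) with probability at least $1-e^{-c\ell}$, the only $z\in\mathcal H$ with $\langle x^a_{i,\omega^a_i},z_a\rangle\ge0$ for all $a,i$ is $z=0$.*

**Proof:**

**Sizes of the stages.** Stage $j$ treats $m_j$ new indices $i$ on every side. Put $d_j:=(q-1)n$ for $j\le1$, and
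$$m_1:=n-\Big\lfloor\frac{2n}{2q-1}\Big\rfloor,\qquad d_{j+1}:=d_j-qm_j\ \ (j\ge1),\qquad m_j:=\Big\lfloor\frac{d_j}{4q}\Big\rfloor\ \ (j\ge2).$$
Then $d_2\ge n/(2q-1)-q$. For $j\ge2$ and $d_j\ge20q$, we have $\frac34d_j\le d_{j+1}\le\frac45d_j$. So there is $A_1=A_1(q)\ge1$ such that, for large $n$ and $d_j\ge20q$,
$$m_{j-1}\le A_1m_j\quad(j\ge2),\qquad2d_{j-2}\le A_1m_j\quad(j\ge1).$$
Let $c_2:=10^{-2}(1+\sqrt{A_1})^{-2}$, and let $J$ be the first index with $d_{J+1}\le c_2\ell$. Then $J=O(\log n)$ and $d_{J+1}\ge\frac34c_2\ell$.

A small constant $\theta=\theta(q)$ is fixed below, independently of $L$. Take $L$ and $\zeta$ from Lemma 2 with $A=qA_1$ and $\eta=\theta/(3q)$, and then take $b$ from Lemma 3. Since $\ell\ge C\log n$ with $C$ chosen last, we may assume that $d_{J+1}\ge\max\{bJ,\,2(q+1)b,\,20q\}$.

**State of the construction.** Let $W_j:\mathcal H\to\mathbb R^{qm_j}$ be the map defined by the vectors selected at stage $j$. Put
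$$\mathcal C_j:=\{z\in\mathcal H:W_1z\ge0,\dots,W_jz\ge0\},\qquad K_j:=\{z\in\mathcal C_j:\|z\|\le1\}.$$
Let $E_j:=\mathcal H$ for $j\le0$. Let $V_j$ be the span of the right singular vectors of $W_j|_{E_{j-1}}$ with singular values at least $c_0\sqrt{m_j}$. Let $E_j$ be the orthogonal complement of $V_j$ in $E_{j-1}$, so that $\dim E_j\ge d_{j+1}$. Write $P_j$ for the projection on the orthogonal complement of $E_j$ in $\mathcal H$.

We also maintain a residual $r^{(j)}\in\mathcal H$, starting from $r^{(0)}=0$, such that
$$\|r^{(j)}\|\le1,\qquad\langle r^{(j)},z\rangle\ge\sum_{i\le j}\frac{\|W_iz\|_1}{m_i\,\theta^{\,j-i+1}}\quad\text{for all }z\in\mathcal C_j.\tag{2}$$
For $0\le j\le t\le J$, define
$$T_{j,t}:=\{z\in K_j:\|W_iz\|_1\le m_i\theta^{\,t-i+1}\text{ for all }i\le j\}.$$
This set is determined by the first $j$ stages. If (2) holds at time $t$, then $K_t\subset T_{j,t}$.

**Stage $j$.** Write $m=m_j$ and $r^{(j-1)}=(r_1,\dots,r_q)$. Give each candidate $x$ of side $a$ in this stage the weight
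$$h:=1+\sqrt{2\pi}\;\mathbf 1\Big\{\langle x,r_a\rangle+\sqrt{1-\|r_a\|^2}\,\gamma_x<0\Big\},$$
where the $\gamma_x$ are fresh independent $\mathcal N(0,1)$ variables. The weights lie in $[1,4]$ and have the same law on all sides. Moreover, $\mathbb E[hx]=-r_a$.

Let $U:={\rm span}(r_1,\dots,r_q)$. Decompose $\mathbb R^n=U\oplus H\oplus H'$ orthogonally, where $U\oplus H$ is spanned by $U$ and by all components of the vectors of $E_{j-3}$. The weights are independent of the projections of the candidates on $H\oplus H'$.

Select the vectors by applying Lemma 2 to the weights and to the projections $P_Hx$. This is allowed, since $\dim H\le qA_1m$ by (3) below. Put
$$y_a:=r_a+\frac1m\sum_{x\text{ selected on side }a}hx,\qquad y:=(y_1,\dots,y_q).$$

Let $A_2:=\sqrt q\,(\sqrt{A_1}+3)$. The stage *succeeds* if the following four conditions hold.

* **(S1)** $\sup_{z\in K_{j-1}}\langle y,z\rangle\le\theta$.
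* **(S2)** $\dim V_j\ge qm-b$. For $j=1$, in addition, $\ker W_1$ contains a balanced subspace $E^\circ$ of codimension at most $qb$.
* **(S3)** $\sup_{z\in K_{j-1}}\|W_jz\|\le A_2\sqrt m$.
* **(S4)** $w(W_jP_{j-1}T_{j-1,t})\le4q\sqrt m\;w(P_{j-1}T_{j-1,t})$ for $j\le t\le J$.

After a success, let $r^{(j)}$ be $\theta^{-1}$ times the Euclidean projection of $y$ on the cone $\mathcal C_{j-1}$. The norm of this projection is the supremum in (S1), so $\|r^{(j)}\|\le1$. The vector $y-\theta r^{(j)}$ lies in the polar cone, and the weights are at least $1$. Thus, for $z\in\mathcal C_j$,
$$\theta\langle r^{(j)},z\rangle\ge\langle y,z\rangle\ge\langle r^{(j-1)},z\rangle+\|W_jz\|_1/m ,$$
and (2) is preserved.

After a failure, or after stage $J$, all remaining selections are independent and uniform. Statement i) now follows from Lemma 2 and tensorization.

**Width of the cone.** We claim that, for a suitable $\theta$, if stages $1,\dots,j-1$ succeed and $j\le J+1$, then
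$$\dim E_{j-3}\le A_1m_j,\qquad w(P_{j-3}K_{j-1})\le\frac{\theta\sqrt{m_j}}{24q},\qquad w(K_{j-1})\le(\sqrt{A_1}+1)\sqrt{m_j}.\tag{3}$$
By (S2), $\dim E_{j-3}\le d_{j-2}+bJ\le2d_{j-2}$, which gives the first bound. The third bound follows from the first two. The second is trivial for $j\le3$.

Let $j\ge4$, $t:=j-1$ and $u_i:=w(P_iT_{i,t})$, so that $u_0=0$. By the definition of $V_i$, there is a map $D_i$ with $P_{V_i}=D_iW_iP_{E_{i-1}}$ and $\|D_i\|\le1/(c_0\sqrt{m_i})$. Therefore
$$P_iz=P_{i-1}z+D_iW_iz-D_iW_iP_{i-1}z.\tag{4}$$

Put $\lambda:=\theta^{\,t-i+1}$. Each $v\in W_iT_{i,t}$ satisfies $\|v\|_1\le m_i\lambda$ and, by (S3), $\|v\|\le A_2\sqrt{m_i}$. The inequality $|g_l|\le\lambda^{-1/2}+\lambda^{1/2}g_l^2/4$ gives
$$\langle g,v\rangle\le\lambda^{-1/2}\|v\|_1+\tfrac14\lambda^{1/2}\|v\|\Big(\sum_lg_l^4\Big)^{1/2}.$$
Hence $w(W_iT_{i,t})\le(1+A_2\sqrt q)\,m_i\sqrt\lambda$.

Since $T_{i,t}\subset T_{i-1,t}$, combining this with (4) and (S4) yields
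$$u_i\le A_3\big(u_{i-1}+\sqrt{m_i}\,\theta^{(j-i)/2}\big),$$
where $A_3\ge1$ depends only on $q$. Using $K_{j-1}\subset T_{j-3,t}$ and $m_i\le A_1^{j-i}m_j$, we obtain
$$w(P_{j-3}K_{j-1})\le u_{j-3}\le\sqrt{m_j}\sum_{l\ge3}\big(A_3\sqrt{A_1\theta}\big)^l .$$
The series is $O(\theta^{3/2})$. We fix $\theta$ so small that it is at most $\theta/(24q)$, which proves (3).

**Probability of success.** Condition on the earlier stages, and suppose that they succeeded. Each bound in this step fails with probability at most $Ce^{-cm}$.

For (S1), we treat the subspaces $U$, $H$ and $H'$ in turn.

* The vector $P_Uy_a$ is an average of $m$ iid centred sub-Gaussian vectors in dimension at most $q$. Here we use $\mathbb E[hx]=-r_a$ and the fact that the selection of one side is independent of the candidates and weights. So $\|P_Uy_a\|\le\theta/(3q)$.
* Since $\sum_az_a=0$, we have $\sum_a\langle P_Hy_a,z_a\rangle=\sum_a\langle P_H(y_a-y_1),z_a\rangle$. By Lemma 2, this is at most $\theta/3$ on $K_{j-1}$.
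* Given the weights and the selection, $P_{H'}y_a$ is a centred Gaussian vector with covariance $\sigma^2P_{H'}$, where $\sigma\le4/\sqrt m$. Moreover, $P_{H'}z_a=P_{H'}(P_{j-3}z)_a$. By (3) and concentration,
$$\sup_{z\in K_{j-1}}\langle P_{H'}y_a,z_a\rangle\le\frac4{\sqrt m}\cdot\frac{2\theta\sqrt m}{24q}=\frac\theta{3q}.$$

Summing these bounds gives (S1).

For $j=1$, condition (S2) is Lemma 3 i). For $j\ge2$, the subspace $E^\circ$ has codimension at most $(q+1)b$ in $E_1$. Hence $\dim(E_{j-1}\cap E^\circ)\ge d_j-(q+1)b\ge2qm$, and Lemma 3 ii) applies.

For (S3) and (S4), note that the matrix $G_a$ selected on any one side is standard Gaussian. By concentration, $\sup_{K_{j-1}}\|G_a'z_a\|\le w(K_{j-1})+2\sqrt m$, which gives (S3).

Let $T:=P_{j-1}T_{j-1,t}$ and let $T_a$ be the set of its $a$-th components. The function $G_a\mapsto w(G_a'T_a)$ has mean at most $\sqrt m\,w(T)$. Its Lipschitz constant is at most $\sup_T\|z\|\le\sqrt{2\pi}\,w(T)$. It is therefore at most $4\sqrt m\,w(T)$, and summing over $a$ gives (S4).

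All the $m_j$ are at least $c\ell$. So all $J$ stages succeed with probability at least $1-CJ^2e^{-c\ell}$.

**The remaining vectors.** Suppose that all stages succeeded. Each side still receives $N=(\ell+d_{J+1})/q\ge\ell/q$ independent Gaussian vectors $x^a_i$. By (3) and the choice of $c_2$, we have $w(K_J)\le\sqrt N/20$. If $\mathcal C_J\ne\{0\}$, put
$$\Phi:=\inf_{z\in\mathcal C_J,\ \|z\|=1}\ \sum_{a=1}^q\sum_{i=1}^N\max\{0,-\langle x_i^a,z_a\rangle\}.$$
For a fixed unit vector $z$, the sum has mean at least $N/\sqrt{2\pi}$. Symmetrization and the contraction principle [7] give
$$\mathbb E\Phi\ge N/\sqrt{2\pi}-2\sqrt N\,w(K_J)\ge N/4 .$$
Since $\Phi$ is $\sqrt N$-Lipschitz, $\mathbb P(\Phi=0)\le e^{-N/32}$. When $\Phi>0$, no non-zero $z$ satisfies all the inequalities.

The total failure probability is at most $CJ^2e^{-c\ell}+e^{-\ell/(32q)}$. As $\ell\ge C\log n$, this proves ii). $\square$

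### 5.3 Proof of Theorem 1

**Necessary condition:** Take $L$ and $\zeta$ from Proposition 3, put $M:=qL$, and assume that $p\ge Mn$. Note that $\ell\le k\le n$. Let $F=F(X)$ be a largest family of $k$-sparse sign vectors without $q$ confounded members. By Proposition 1, its density is $\alpha:=p^X_Q(k)$.

Independently of $X$, draw a uniform injection $\iota:[k]\times[M]\to[p]$ and iid uniform signs $\sigma_{i,e}$. For the curve $p^X_{Q+}$, take all $\sigma_{i,e}=1$ instead; the rest of the proof is unchanged.

For $\omega\in[M]^k$, let $s(\omega)$ have the entry $\sigma_{i,\omega_i}$ at position $\iota(i,\omega_i)$ for each $i$, and zeros elsewhere. Each $s(\omega)$ is uniformly distributed. So the density $\tilde\alpha$ of $\tilde F:=\{\omega:s(\omega)\in F\}$ satisfies $\mathbb E\tilde\alpha=\mathbb E\alpha$.

Declare each $i\in[k]$ *lost*, independently with probability $\kappa:=\ell/(4qk)$.

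* At a lost index, give each side an independent uniform element of $[M]$.
* At any other index, split $[M]$ uniformly into $q$ parts of size $L$, one for each side.

This defines product sets $\Omega_1,\dots,\Omega_q\subset[M]^k$. Let $\alpha_a$ be the density of $\tilde F$ in $\Omega_a$. Lemma 1 and tensorization give
$$\mathbb E\Big[\prod_a\alpha_a\ \Big|\ X,\iota,\sigma\Big]\ge\tilde\alpha^{\,qR},\qquad R\le C\log(en/\ell).$$

With probability at least $1-e^{-\ell/(12q)}$, at most $\ell/(2q)$ indices are lost. The number $k'$ of other indices then satisfies $\ell/2\le qk'-Qn\le n$. In this case, draw $\omega^a\in\Omega_a$ by applying Proposition 3 to these indices and to the signed columns $\sigma_{i,e}X_{\iota(i,e)}$, which are iid standard Gaussian. Otherwise, draw the $\omega^a\in\Omega_a$ independently and uniformly.

Put $s^a:=s(\omega^a)$. The mixing property and Jensen's inequality give
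$$\mathbb P(s^1,\dots,s^q\in F)\ge\mathbb E\Big[\Big(\prod_a\alpha_a\Big)^{1/\zeta}\Big]\ge(\mathbb E\alpha)^{qR/\zeta}.\tag{5}$$

Suppose now that the event in Proposition 3 ii) occurs. Place each selected vector of side $a$ in the $a$-th component of $(\mathbb R^n)^q$, and project it on $\mathcal H$. By Farkas' lemma, these projections generate $\mathcal H$ as a convex cone. In particular, a non-negative combination of them equals $-P_{\mathcal H}(Xs^1,\dots,Xs^q)$.

Add the coefficients of this combination to the magnitudes of the corresponding entries of the $s^a$. This gives vectors $b^a$ with $S(b^a)=s^a$ and $P_{\mathcal H}(Xb^1,\dots,Xb^q)=0$, which means that $Xb^1=\dots=Xb^q$. The $s^a$ are distinct, since they use different columns at every index which is not lost. They are therefore confounded, and cannot all belong to $F$.

The left side of (5) is thus at most $e^{-\ell/(12q)}+e^{-c\ell/2}\le e^{-c'\ell}$. Hence $\mathbb E\alpha\le\exp(-c'\zeta\ell/(qR))$, as claimed.

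**Sufficient condition:** We combine a partition argument of Chen and Zhang [3] with a dimension count. Put $n':=n-Q+1$, so that $(Q+1)k\le Qn'$. For a finite non-empty $B\subset\mathbb R^p$, let
$$u_i(B):=\min\big\{\#\{b\in B:b_i\ne0\},\ |B|-1\big\},\qquad u(B):=\sum_{i=1}^pu_i(B).$$

Suppose that $Q+1$ distinct $k$-sparse vectors have the same image under $X$. Their set satisfies $u(B)\le(|B|-1)n'$. Take a minimal subset $B$ with $|B|\ge2$ satisfying this inequality. Every proper non-empty $B'\subset B$ then has $u(B')\ge(|B'|-1)n'$.

Let $b^0,\dots,b^r\in B$ be an affine basis of the affine hull of $B$, where $r\ge1$. Partition $B$ into $B_0,\dots,B_r$, where $B_j$ consists of the points which lie in the affine hull of $b^0,\dots,b^j$ but not in that of $b^0,\dots,b^{j-1}$. Points taken from distinct parts are affinely independent.

Write each $b\in B$ as $b=b^0+\Lambda z(b)$, where $\Lambda:=(b^1-b^0|\dots|b^r-b^0)$ has rank $r$ and $X\Lambda=0$. Let $v_i$ be the number of parts containing a vector whose $i$-th entry vanishes. The $i$-th row of $\Lambda$ is orthogonal to $(v_i-1)_+$ independent differences of the $z(b)$. It thus lies in a subspace, determined by the $z(b)$ and the zero pattern, of dimension
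$$r-(v_i-1)_+=u_i(B)-\sum_ju_i(B_j).$$

These dimensions sum to at most $(|B|-1)n'-(|B|-r-1)n'=rn'$. The $z(b)$ involve at most $r(Q-1)$ free parameters. Up to scaling, $\Lambda$ therefore belongs to a semialgebraic set of dimension at most $rn-1$, which does not depend on $X$.

For each $\Lambda$, the equation $X\Lambda=0$ imposes $rn$ independent linear conditions. So the matrices $X$ concerned form a set of dimension less than $np$, which has probability zero. Proposition 1 concludes the proof. $\square$

### 5.4 Proofs of Propositions 1 and 2

**Proof of Proposition 1:** Suppose that $Xb^1=\dots=Xb^{Q+1}$. The observations $rXb^a+\varepsilon$ then coincide. A list of size $Q$ cannot contain each of $Q+1$ distinct sign vectors with probability tending to $1$.

Conversely, suppose that $F$ has no $Q+1$ confounded members. Accept $s\in F$ if some $b$ with $S(b)=s$ satisfies
$$\|Y-Xb\|\le\|Y\|^{1/2},\qquad\min_{i:\,s_i\ne0}|b_i|\ge\|Y\|^{3/4}.$$
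Return the accepted vectors if there are at most $Q$ of them, and the empty list otherwise.

Let $Y=rX\beta+\varepsilon$ with $S(\beta)\in F$. Since $X\beta\ne0$, the norm $\|Y\|$ grows like $r$. So $S(\beta)$ is accepted with probability tending to $1$.

Suppose that $Q+1$ vectors are accepted, with witnesses $b^a$. The images $Xb^a$ differ by at most $2\|Y\|^{1/2}$. By linear algebra, changes of size at most $C(X,Q)\|Y\|^{1/2}$ within the supports make these images equal. For large $\|Y\|$ such changes preserve the signs, which contradicts the assumption on $F$. $\square$

**Proof of Proposition 2:** Let $M(s)$ be the largest number of disjoint pairs $\{i,i+1\}$ with $s_i=s_{i+1}\ne0$. Let $F$ consist of the $k$-sparse $s$ with $k-M(s)\le n/2$.

Suppose that $s,s'\in F$ are confounded, with $h:=b-b'\in\ker X\setminus\{0\}$. The vector $h$ has at least $n$ sign changes. Otherwise, some polynomial $P$ of degree less than $n$ would have the sign of $h$ on its support, and we would get $\sum_ih_iP(t_i)>0$.

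Choose $n+1$ indices along which $h$ alternates in sign. At each of them, $s_i=S(h_i)$ or $s'_i=-S(h_i)$. Two adjacent chosen indices carry opposite signs of $h$. So the first equality holds at most $k-M(s)$ times, and the second at most $k-M(s')$ times. This gives $n+1\le n$, a contradiction. By Proposition 1, $F$ can be recovered.

It remains to estimate the density of $F$. Let the $s_i$ be iid, equal to each of $\pm1$ with probability $\pi_0:=k/(2p)$ and to $0$ otherwise. The statistic $M(s)$ is the sum, over even $j\ge2$, of the number of maximal runs of equal non-zero entries with length at least $j$. Hence
$$\mathbb EM(s)=\frac{2p\pi_0^2}{1+\pi_0}+O(1).$$

Changing one entry changes $M(s)$ by at most $1$, so deviations of order $p$ are exponentially unlikely. This remains true conditionally on $s$ being $k$-sparse, an event of probability at least $1/(p+1)$. Consequently, $(k-M(s))/p\to2\xi\delta/(2+\xi\delta)$ in probability. This limit is less than $\delta/2$ exactly when $\xi<2/(4-\delta)$. $\square$

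## References

[1] K. Adiprasito. Combinatorial Lefschetz theorems beyond positivity. arXiv:1812.10454, 2018.

[2] J. Brakensiek, S. Gopi and V. Makam. Generic Reed–Solomon codes achieve list-decoding capacity. *STOC*, 2023.

[3] Y. Chen and Z. Zhang. Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. *STOC*, 2025.

[4] D. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Natl. Acad. Sci. USA*, 100, 2003.

[5] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22, 2009.

[6] J. H. Kim and J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.*, 56, 1998.

[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

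[8] J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2, 2019.

[9] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.

[10] K. Sarkaria. Tverberg's theorem via number fields. *Israel J. Math.*, 79, 1992.

[11] C. Shangguan and I. Tamo. Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius. *STOC*, 2020.

[12] M. Stojnic. Under-determined linear systems and $\ell_q$-optimization thresholds. arXiv:1306.3774, 2013.

[13] P. Tardivel and M. Bogdan. On the sign recovery by LASSO, thresholded LASSO and thresholded Basis Pursuit Denoising. arXiv:1812.05723, 2018.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55, 2009.

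[16] M. Wang, W. Xu and A. Tang. On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$). arXiv:1011.5936, 2010.

[17] Y. Wu and S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inform. Theory*, 58, 2012.

[18] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21, 1975.
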